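\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Oo}{\ensuremath{\mathcal{O}_1}}
\newcommand{\Oe}{\ensuremath{\mathcal{O}_2}}
\newcommand{\Ex}[1]{\mathbf{E}[#1]}

\begin{document}
\title{One Quadratic for the Equilibria of Delay-Sensitive Users in Cognitive Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the equilibrium theorems of Tran, Hong, Han and Lee. In their model, secondary users (SUs) with uniformly distributed delay sensitivities choose among an M/G/1 shared-use operator, a congestion-free exclusive-use operator, and balking. We prove that the SUs' equilibrium exists and is unique, for all prices and in both the monopoly and the duopoly, by factoring one quadratic. The factorization removes the unknown from the right side of each equilibrium equation, so that the equation becomes its own solution. The published theorem on the operators' prices is false as printed, because its proof holds the queueing delay fixed while prices vary. For operators who do take the delay as fixed, the same factorization gives a unique equilibrium for all parameters, with a corrected closed form. For operators who anticipate the delay, we show that there is at most one pure equilibrium and that there may be none. When the service reward does not exceed the largest delay cost at the exclusive-use operator, we give an exact condition for existence.
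\end{abstract}

\section{Introduction}
Dynamic spectrum access lets operators sell idle licensed spectrum to secondary users (SUs). A shared-use operator offers one channel, on which SUs queue and are interrupted by primary users (PUs). An exclusive-use operator gives every SU a channel of its own. Tran, Hong, Han and Lee \cite{Tran} studied how admission prices steer delay-sensitive SUs in these markets. Their central result is that the SUs have a unique Nash equilibrium \cite[Theorems 1 and 3]{Tran}. On it they build a two-stage pricing game, for which they also state a unique equilibrium \cite[Theorem 5]{Tran}.\footnote{All statements about \cite{Tran} concern the arXiv text. We have not compared it with the journal version.}

In this paper, we derive these equilibria from one observation. Each equilibrium condition depends only on the \emph{signs} of a few differences, such as $p-w/T(p)$, where $T(p)$ is the delay when a fraction $p$ of the SUs joins the queue. Each such difference has the sign of $p-\pi$ for an explicit constant $\pi$. Substituting the constant gives existence, uniqueness and the value of the equilibrium at once.

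In the monopoly markets, this proves \cite[Theorem 1]{Tran} in full, including the empty, saturated and potentially overloaded queues. The proof uses no continuity, no monotonicity and no fixed-point theorem.

In the duopoly market, the SUs' equilibrium needs just one more term in a minimum. The price competition needs more care, since \cite[Theorem 5]{Tran} is false as printed and so cannot be proved at its stated strength. We prove the statement that its derivation addresses, in which the operators take the delay as given. We then treat the game as it was defined, in which they anticipate the delay. This last analysis is a supplement, and no other proof depends on it.

Section~\ref{S:rel} discusses earlier work and Section~\ref{S:model} fixes the model. Sections~\ref{S:one}, \ref{S:two} and \ref{S:duo} treat the three markets. Section~\ref{S:num} gives examples and counterexamples, and Section~\ref{S:con} concludes. The theorems are proved in the appendices.

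\section{Related Work}\label{S:rel}
Pricing in queues goes back to \cite{Naor,Edelson} and is surveyed in \cite{Hassin}. The usual route to a unique joining equilibrium is to show that a continuous monotone function crosses zero. This is the route of \cite{Tran}, which splits the prices into ranges, repeats the argument for the duopoly, and computes closed forms separately. Ren, Park and van der Schaar \cite[Propositions 1 and 3]{Ren} proved similar uniqueness results in a related subscription model. For the monopoly alone, the crossing argument can also be compressed to a few lines, and it applies to more general distributions and delays. Our gain over it is that a single algebraic step serves the monopoly, the duopoly and the delay-taking prices, and also yields their formulas.

Solving for the marginal user is not a new idea. The monopoly formula below appears in another form in \cite{Tran}, and \cite{Ren} solves a quadratic for linearly degrading service quality. Closest in spirit, Liu and Zhan \cite{Liu} read off the cutoff of an M/M/1 queue with scarce capacity from a linear equation. What we add is the sign form of this computation, which passes through minima and maxima.

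For price competition, the use of market shares as decision variables follows \cite{Ren,Bodas}. With a fixed delay, the game is a vertical differentiation model, whose uncovered, corner and covered regimes are familiar from Wauthy \cite{Wauthy}. Levhari and Luski \cite{Levhari} found examples of competing queues with no price equilibrium.

\section{System Model}\label{S:model}
We use the model of \cite{Tran} and none of its theorems. We write $w^+=\max\{w,0\}$.

\subsection{SUs}
SUs arrive as a Poisson process of rate $\lambda>0$. The delay sensitivity $\theta$ of an SU is uniform on $[0,\theta_{\sf up}]$. Balking gives utility $0$. Joining an operator with mean delay $d_i$ and price $c_i$ gives
\begin{equation}
U_i(\theta)=V-\theta d_i-c_i,
\end{equation}
where $V>0$. Dividing $\theta$, $V$ and the prices by $\theta_{\sf up}$, we may assume that $\theta_{\sf up}=1$. The distribution function of $\theta$ is then $F(\theta)=\min\{1,\theta^+\}$.

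A Nash equilibrium of the SUs is a joining rule under which every SU picks a best option, given the delays that the rule produces. A single SU does not affect these delays. Only finitely many types can be indifferent between two options, so we identify an equilibrium with the fractions $p_i$ of SUs that join each operator.

\subsection{Shared-Use Operator (\Oo)}
A job has service time $X$, which PU interruptions stretch to an effective service time $X_e$. Put $x=\Ex{X}$, $m=\Ex{X_e}$ and $s=\Ex{X_e^2}$. We need only
\begin{equation}\label{E:mom}
0<x<m,\qquad m^2\le s<\infty .
\end{equation}
With $\kappa=1/(\lambda m)$, the delay at \Oo{} is modelled by the Pollaczek--Khinchin formula
\begin{equation}\label{E:T}
T(p)=m+\frac{\lambda sp}{2(1-\lambda mp)},\qquad 0\le p<\kappa .
\end{equation}
For $p\ge\kappa$ we set $T(p)=\infty$, with the convention $w/\infty=0$.

\subsection{Exclusive-Use Operator (\Oe)}
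At \Oe{} there is neither queueing nor interruption, so the delay is $x$.

\section{Type I: Shared-Use Monopoly Market}\label{S:one}
We first factor the delay equation, and then read off the equilibrium.

\subsection{Queueing Delay Analysis}
For $d<m$ and $w>0$, define
\begin{equation}\label{E:pi}
\pi_d(w)=\frac{2w}{m-d+\lambda mw+\sqrt{(m-d-\lambda mw)^2+2\lambda sw}},
\end{equation}
and put $\pi_d(w)=0$ for $w\le0$. Two numbers have the \emph{same sign} if both are negative, both are zero, or both are positive.

\begin{lemma}\label{L:sign}
Let $d<m$ and $w\in\mathbb{R}$. Then $\pi_d(w)<\kappa$, and for every $p\ge0$ the numbers
\[
p-\frac{w^+}{T(p)-d}\qquad\text{and}\qquad p-\pi_d(w)
\]
have the same sign.
\end{lemma}
\begin{proof}
We may assume $w>0$. The quadratic $(wy-m+d)(y-\lambda m)-\lambda s/2$ is negative at $y=\lambda m$, so its roots satisfy $y_-<\lambda m<y_+$. The quadratic formula gives $\pi_d(w)=1/y_+<\kappa$. Hence both numbers are positive if $p\ge\kappa$. If $p<\kappa$, then \eqref{E:T} gives
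\[
p\bigl(T(p)-d\bigr)-w=\frac{w(1-y_-p)}{1-\lambda mp}\,(y_+p-1),
\]
and the fraction is positive.
\end{proof}

\subsection{Nash Equilibrium}
If a fraction $p$ joins, the SUs who prefer joining to balking are those with $\theta<(V-c_1)/T(p)$. The Nash condition therefore takes the following form.

\begin{definition}
A fraction $p_1^*$ is an equilibrium of the shared-use monopoly if it solves
\begin{equation}\label{E:mono}
p=F\Bigl(\frac{V-c_1}{T(p)}\Bigr)=\min\Bigl\{1,\frac{(V-c_1)^+}{T(p)}\Bigr\}.
\end{equation}
\end{definition}

The next result is \cite[Theorem 1]{Tran} together with its closed form. It is proved in Appendix~\ref{A:users}.

\begin{theorem}\label{T:mono}
For every price $c_1$, the shared-use monopoly has exactly one equilibrium, namely
\[
p_1^*=\min\{1,\pi_0(V-c_1)\}.
\]
\end{theorem}

\section{Type II: Exclusive-Use Monopoly Market}\label{S:two}
Here the SUs do not interact, so at price $c$ the joining fraction is $Q(c)=F((V-c)/x)$. For later use, note that the revenue
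\[
M(c)=cQ(c)=\min\{c,\;c(V-c)/x\},\qquad 0\le c\le V,
\]
is concave. For $0<c<V$, let $\partial M(c)$ be the closed interval between its one-sided derivatives, and put $\ell=(V-2c)/x$. Then $\partial M(c)$ is $\{1\}$, $[\ell,1]$ or $\{\ell\}$ according as $c$ is below, at or above $V-x$. In the last two cases $\ell<1$. Hence
\begin{equation}\label{E:dM}
r\in\partial M(c)\iff \max\bigl\{r-1,\ \min\{r-\ell,\ c-(V-x)\}\bigr\}=0 .
\end{equation}

\section{Type III: Duopoly Market}\label{S:duo}
In Stage I the operators simultaneously post prices $c_1,c_2\ge0$. In Stage II each SU joins one of them or balks.

\subsection{Backward Induction for the Two-Stage Game}
\subsubsection{SUs' Strategies in Stage II}
An SU prefers \Oo{} to both alternatives when $\theta$ is below both $(V-c_1)/T(p_1)$ and $(c_2-c_1)/(T(p_1)-x)$. Among the other SUs, those with $\theta<(V-c_2)/x$ join \Oe{}.

\begin{definition}
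A pair $(p_1^*,p_2^*)$ is an equilibrium of Stage II if it solves
\begin{equation}\label{E:duo}
p_1=\min\Bigl\{1,\frac{(V-c_1)^+}{T(p_1)},\frac{(c_2-c_1)^+}{T(p_1)-x}\Bigr\},\qquad
p_2=\bigl(Q(c_2)-p_1\bigr)^+ .
\end{equation}
\end{definition}

\begin{theorem}\label{T:duo}
For every price pair, Stage II has exactly one equilibrium, namely
\[
p_1^*=\min\{1,\pi_0(V-c_1),\pi_x(c_2-c_1)\},\qquad p_2^*=\bigl(Q(c_2)-p_1^*\bigr)^+ .
\]
\end{theorem}

The proof is in Appendix~\ref{A:users}. This is the existence and uniqueness assertion of \cite[Theorem 3]{Tran}. That paper decides which operators are active by a test at an auxiliary load $p^\epsilon=\min\{1,\kappa-\epsilon\}$. The minimum above replaces that test, which can select the wrong case (see Section~\ref{S:num}).

\subsubsection{Price Competition in Stage I}
The revenues are $R_i=c_ip_i^*$. We consider pure price strategies only, and distinguish two notions.

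\begin{definition}
A price pair is a \emph{subgame perfect equilibrium} if it is a Nash equilibrium for the payoffs $R_1,R_2$. It is a \emph{delay-taking equilibrium} if it is a Nash equilibrium of the game in which the function $T$ in \eqref{E:duo} is replaced by the constant $\tau=T(p_1^*)$, evaluated at that pair.
\end{definition}

The game in \cite{Tran} is defined by the first notion. The proof of \cite[Theorem 5]{Tran}, however, differentiates the revenues with $T(p_1^*)$ held constant, which corresponds to the second. One lemma, proved in Appendix~\ref{A:foc}, gives the optimality conditions for both.

\begin{lemma}\label{L:foc}
Let the delay function $\tilde T$ of \Oo{} be either $T$ or a constant $\tau>x$, and put $g(q)=q(\tilde T(q)-x)$ wherever $\tilde T$ is finite. Every Nash equilibrium in prices satisfies, for some $p>0$,
\begin{equation}\label{E:foc}
c_1=pg'(p),\qquad c_2=c_1+g(p)<V,\qquad 2p+\frac{g(p)}{g'(p)}\in\partial M(c_2).
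\end{equation}
Conversely, if \eqref{E:foc} holds, then $p$ is the share of \Oo{} and $c_1$ is a best response. If in addition $\tilde T$ is constant, then $c_2$ is a best response too.
\end{lemma}

Put $G(p)=p(T(p)-x)$, $p_a=\pi_{x/4}(V/4)$ and $p_b=\pi_x((V-x)/2)$. The following corrected form of \cite[Theorem 5]{Tran} is proved in Appendix~\ref{A:take}.

\begin{theorem}\label{T:take}
There is exactly one delay-taking equilibrium. Its prices and the share $p$ of \Oo{} are
\begin{equation}\label{E:take}
(c_1,c_2)=\bigl(G(p),2G(p)\bigr),\qquad p=\min\bigl\{\tfrac13,\max\{p_a,p_b\}\bigr\}.
\end{equation}
If $p_a\ge p_b$, and in particular if $V\le x$, this reads
\begin{align}
(c_1,c_2)&=\Bigl(\frac{V(T(p)-x)}{4T(p)-x},\ \frac{2V(T(p)-x)}{4T(p)-x}\Bigr),\label{E:prices}\\
p&=\frac{2V}{4m-x+\lambda mV+\sqrt{(4m-x-\lambda mV)^2+8\lambda sV}}.\label{E:share}
\end{align}
\end{theorem}

Formula \eqref{E:prices} is the one in \cite{Tran}, whose derivation tacitly assumes $V-c_2\le x$. The share printed there has $3m$ in both places where \eqref{E:share} has $4m-x$. As a result, it does not solve the equation $p(4T(p)-x)=V$ from which it is derived.

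Operators who anticipate the delay behave differently. We prove the next result in Appendix~\ref{A:spe}.

\begin{theorem}\label{T:spe}
(a) There is at most one subgame perfect equilibrium, and it satisfies $c_1<c_2<2c_1$.

(b) Suppose that $V\le x$. Then the equation
\begin{equation}\label{E:root}
2p+\frac{G(p)}{G'(p)}=\frac{V-2\bigl(G(p)+pG'(p)\bigr)}{x}
\end{equation}
has exactly one root $p\in(0,\kappa)$. Put $c_1=pG'(p)$ and $c_2=c_1+G(p)$. A subgame perfect equilibrium exists if and only if \Oe{} gains nothing by matching the price of \Oo{}, that is,
\begin{equation}\label{E:match}
c_2\Bigl(\frac{V-c_2}{x}-p\Bigr)\ \ge\ c_1\frac{V-c_1}{x}.
\end{equation}
In that case the equilibrium is $(c_1,c_2)$.

(c) If $V\le x$ and $m\ge2x$, then \eqref{E:match} holds.
\end{theorem}

The pair in \cite[Theorem 5]{Tran} has $c_2=2c_1$, so by part (a) it is never subgame perfect.

\subsection{Equilibrium Summary}
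Table~\ref{Tab:sum} collects the results. In the original units, the condition $V\le x$ reads $V\le\theta_{\sf up}\Ex{X}$. The condition $m\ge2x$ says that PU interruptions at least double the mean service time.

\begin{table}[!ht]
\renewcommand{\arraystretch}{1.3}
\caption{Equilibrium Summary}\label{Tab:sum}\centering
\begin{tabular}{l||l|l}
\hline
Game & Number of equilibria & Share of \Oo\\ \hline
SUs, shared-use monopoly & one & $\min\{1,\pi_0(V-c_1)\}$\\
SUs, duopoly & one & $\min\{1,\pi_0(V-c_1),\pi_x(c_2-c_1)\}$\\
Operators, delay-taking & one & $\min\{1/3,\max\{p_a,p_b\}\}$\\
Operators, subgame perfect & zero or one & the root of \eqref{E:root}, if $V\le x$\\ \hline
\end{tabular}
\end{table}

\section{Numerical Results}\label{S:num}
\subsection{The Exponential Example}
The light-traffic exponential setting of \cite{Tran} has $\lambda=V=x=1$, $m=4/3$ and $s=4$. The formulas printed there give prices of about $(0.1276,0.2552)$, at which \Oo{} has share $0.1671$ and earns $0.0213$. By raising its price to $0.1760$, \Oo{} obtains share $0.1250$ and earns $0.0220$. This deviation lies in the strategy set $(0,c_2)$ used in \cite{Tran}, so restricting the prices as that paper does cannot save its Theorem~5.

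The delay-taking equilibrium is about $(0.126,0.251)$. The root of \eqref{E:root} is about $0.155$, and the two sides of \eqref{E:match} are about $0.163$ and $0.152$. A subgame perfect equilibrium therefore exists, at prices of about $(0.188,0.299)$.

In the same setting, take $(c_1,c_2)=(0.1,0.9)$ and $\epsilon=0.01$. The test in \cite{Tran} declares both operators active and gives $p_2\approx-0.30$. Theorem~\ref{T:duo} gives $(p_1^*,p_2^*)\approx(0.345,0)$.

\subsection{A Duopoly Without a Pure Subgame Perfect Equilibrium}
Let $X$ be uniform on $[1/2,3/2]$. Let the busy and idle periods of the PUs be exponential with rates $96/35$ and $24/35$, respectively. Given $X$, the total interruption time is compound Poisson with mean $X/4$ and variance $35X/192$. Hence $x=1$, $m=5/4$ and $s=15/8$.

Take $\lambda=4$ and $V=0.94$. The following values are exact. At $p=0.1$ we have $G(p)=0.1$ and $G'(p)=2.5$, so both sides of \eqref{E:root} equal $0.24$. The only candidate is thus $(c_1,c_2)=(0.25,0.35)$. The left side of \eqref{E:match} is $0.1715$ and the right side is $0.1725$, so no pure subgame perfect equilibrium exists.

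\section{Conclusion}\label{S:con}
In the model of \cite{Tran}, one factorization determines the SUs' equilibria and the prices of delay-taking operators. When operators anticipate congestion, a pure price equilibrium is still unique if it exists, but existence can fail. We have not characterized existence in that game for $V>x$, and we have not revisited the convergence results of \cite{Tran}.

\appendices
\section{Proof of Theorems \ref{T:mono} and \ref{T:duo}}\label{A:users}
An equation $p=\min_j r_j$ says that $\max_j(p-r_j)=0$, and this depends only on the signs of the numbers $p-r_j$. By Lemma~\ref{L:sign}, we may therefore replace each term $w^+/(T(p)-d)$ by $\pi_d(w)$ without changing the solutions. Equation \eqref{E:mono} becomes $p=\min\{1,\pi_0(V-c_1)\}$. The first equation of \eqref{E:duo} becomes $p_1=\min\{1,\pi_0(V-c_1),\pi_x(c_2-c_1)\}$, and the second then determines $p_2$. \qed

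\section{Proof of Lemma \ref{L:foc}}\label{A:foc}
The function $g$ is smooth and convex, with $g(0)=0$, $g'>0$ and range $[0,\infty)$. Put $h=g^{-1}((c_2-c_1)^+)$. The share $p_1$ is the largest $q\in[0,1]$ with $q\le h$ and $q\tilde T(q)\le(V-c_1)^+$. For constant $\tilde T$ this is \eqref{E:duo}, and for $\tilde T=T$ it follows from Theorem~\ref{T:duo} and Lemma~\ref{L:sign}.

If $q=\min\{h,Q(c_2)\}$ is positive, then adding $g(q)\le c_2-c_1$ and $qx\le V-c_2$ gives $q\tilde T(q)\le V-c_1$. Thus $\min\{h,Q(c_2)\}\le p_1\le h$, and
\begin{equation}\label{E:rev}
R_1\le c_1h\ \text{ with equality if }h\le Q(c_2),\qquad R_2=c_2\bigl(Q(c_2)-h\bigr)^+ .
\end{equation}

Consider an equilibrium. A small positive price earns \Oe{} a positive revenue, so $0<c_2<V$ and $h<Q(c_2)$. A price just below $c_2$ earns \Oo{} a positive revenue, so $0<c_1<c_2$. Near the equilibrium, therefore, $R_1=c_1h$ and $R_2=M(c_2)-c_2h$. With $p=h$, the first-order conditions are $p=c_1/g'(p)$ and $p+c_2/g'(p)\in\partial M(c_2)$. Since $c_2=c_1+g(p)$, they give \eqref{E:foc}.

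Conversely, assume \eqref{E:foc}. Then $h=p$. By concavity, every element of $\partial M(c_2)$ is at most $M(c_2)/c_2=Q(c_2)$. So $p<Q(c_2)$, which gives $p_1=p$ and makes both revenues positive. A price above $c_2$ earns \Oo{} nothing. Any other price is $c_2-g(q)$ for some $q\ge0$, and earns at most $q(c_2-g(q))$. This function is concave and stationary at $q=p$, so $c_1$ is a best response.

If $\tilde T=\tau$, a price $c\le V$ earns \Oe{} the positive part of $M(c)-c(c-c_1)^+/(\tau-x)$. This function is concave, and by \eqref{E:foc} it is maximal at $c_2$. Higher prices earn nothing. \qed

\section{Proof of Theorem \ref{T:take}}\label{A:take}
By \eqref{E:duo}, a number $p<\kappa$ equals $p_1^*$ exactly when it is the share of \Oo{} under the constant delay $T(p)$. Apply Lemma~\ref{L:foc} with $\tau=T(p)$. It shows that the delay-taking equilibria are the pairs $(c_1,c_2)=(G(p),2G(p))$ with $0<p<\kappa$, $c_2<V$ and $3p\in\partial M(c_2)$. By \eqref{E:dM}, the last condition is
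\[
\max\Bigl\{3p-1,\ \min\Bigl\{\frac{p(4T(p)-x)-V}{x},\ 2p(T(p)-x)-(V-x)\Bigr\}\Bigr\}=0 .
\]
By Lemma~\ref{L:sign}, the three entries have the signs of $p-\frac13$, $p-p_a$ and $p-p_b$. The only solution is therefore the $p$ in \eqref{E:take}, which lies in $(0,\kappa)$. It also satisfies $c_2<V$: if $p\le p_a$ then $V-2c_2\ge3px>0$, and if $p\le p_b$ then $c_2\le V-x$.

Finally, if $p_a\ge p_b$, then $2G(p_a)\ge V-x$, so $3p_ax=V-4G(p_a)<x$. Hence $p=p_a$, which is \eqref{E:share}. Substituting $p=V/(4T(p)-x)$ in $G(p)=p(T(p)-x)$ gives \eqref{E:prices}. \qed

\section{Proof of Theorem \ref{T:spe}}\label{A:spe}
Put $b=s/(2m)$, $\alpha=m-x-b$ and $u=\kappa/(\kappa-p)\ge1$. By \eqref{E:mom} we have $0<m-x<m\le2b$, so
\begin{equation}\label{E:ab}
|\alpha|<b,\qquad |\alpha+x|\le b .
\end{equation}
From \eqref{E:T} we get $G(p)=p(\alpha+bu)$, $G'(p)=\alpha+bu^2$ and $pG''(p)=2bu^2(u-1)$.

(a) An equilibrium satisfies \eqref{E:foc} with $g=G$. Strict convexity gives $0<G(p)<pG'(p)$, that is, $c_1<c_2<2c_1$. Next,
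\[
G'^2-\tfrac12GG''=\alpha^2+3\alpha bu^2+b(b-\alpha)u^3 .
\]
The right side equals $(\alpha+b)^2>0$ at $u=1$, and its derivative is at least $3bu(\alpha+b)>0$ for $u\ge1$. Hence $(2p+G/G')'=3-GG''/G'^2>1$. So $2p+G/G'$ and $c_2=G+pG'$ both increase strictly with $p$. The slopes of the concave function $M$ do not increase, so \eqref{E:foc} has at most one solution.

(b) For $V\le x$, condition \eqref{E:foc} reduces to \eqref{E:root}, which forces $c_2<V/2$. The left side of \eqref{E:root} minus its right side increases continuously from $-V/x$ to $\infty$ on $[0,\kappa)$, so there is exactly one root. By Lemma~\ref{L:foc}, it remains to decide whether $c_2$ is a best response.

A price $c\le c_1$ earns \Oe{} the amount $c(V-c)/x$, which is largest at $c=c_1$ because $c_1<V/2$. A price $c\ge c_1$ is $c_1+G(q)$ for some $q\in[0,\kappa)$. By \eqref{E:rev}, it earns the positive part of $H(q)=c((V-c)/x-q)$. Since $H(p)>0$, we must decide whether $H(p)\ge H(q)$ for all $q$. Define
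\[
z=\frac{b\kappa^2}{(\kappa-p)(\kappa-q)}\ge b,\qquad \sigma=\alpha+z,\qquad L=\frac{c_2}{G'(p)(\kappa-p)} .
\]
Direct subtraction gives $c-c_2=\sigma(q-p)$ and $\sigma-G'(p)=z(q-p)/(\kappa-p)$. Equation \eqref{E:root} says that $(V-2c_2)/x-p=c_2/G'(p)$. Therefore
\begin{align}
H(p)-H(q)&=\frac{(c-c_2)^2}{x}+c(q-p)-\frac{c_2(c-c_2)}{G'(p)}\nonumber\\
&=(q-p)^2z\Bigl[\frac{(z+\alpha)(z+\alpha+x)}{xz}-L\Bigr].\label{E:gap}
\end{align}
The derivative of the bracket with respect to $z$ is $(1-\alpha(\alpha+x)/z^2)/x$, which is positive by \eqref{E:ab}. Also $z$ increases with $q$. So \eqref{E:gap} is nonnegative for all $q$ if and only if it is nonnegative at $q=0$. That condition is \eqref{E:match}.

(c) At $q=0$ we have $z=bu$ and $\sigma=m-x+W$, where $W=b(u-1)$. Put $D=bu(u-1)=W+W^2/b$. Then $G'(p)=\sigma+D$ and $c_2=p(2\sigma+D)$, so
\[
Lz=\frac{D(2\sigma+D)}{\sigma+D}<D+\sigma .
\]
If $m\ge2x$, then $b\ge x$ and $\sigma\ge x+W$, so $\sigma^2/x\ge W+W^2/x\ge D$. Thus $\sigma(\sigma+x)/x>Lz$, and \eqref{E:gap} is positive at $q=0$. \qed

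\end{document}
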